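# On the Number of Active Neurons in Second Order Neural Network Operators with Fixed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Qian and Li showed that, on an interval, Li's second order error estimate holds for one triangular activation function and fails for all of Li's trapezoidal ones. We ask which activation function and which nodes give this estimate in $s\ge 2$ variables with the fewest active neurons. The triangle needs at least $2^s$ on average. We prove that, over all products of nonnegative compactly supported splines with simple knots and all locally finite node sets in $\mathbb R^s$, the least mean number of active neurons is exactly $s^s/(s-1)^{s-1}<es$. Up to scaling, the optimal activation function is unique. It is Li's triangle for $s=2$, Li's trapezoid for $s=3$, and a wider trapezoid for $s\ge4$. We also construct a network that satisfies the estimate and has fewer than $s^6/4$ active neurons at every point.

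**Key Words:** Neural network operators, modulus of smoothness, optimal activation function, active neurons, multiple tiling.

**AMS Subject Classifications:** 41A25, 41A35, 41A63, 52C22

## 1 Introduction

A neural network operator approximates a function by a weighted mean of its samples, with one neuron for each node. In several variables the response of a neuron is usually a product of univariate activation functions (see [5]). When these have compact support, only the neurons with nonzero response take part in an evaluation, and their number is a basic measure of cost.

Let $\sigma(t):=\min\{1,\max\{0,t+\frac12\}\}$ be the ramp function, and put

$$\varphi_j(t):=\sigma\Big(t+\frac j2\Big)-\sigma\Big(t-\frac j2\Big),\qquad j=1,2,\cdots.$$

Up to scaling, $\varphi_1$ and $\varphi_2$ are the triangle and the trapezoid which Li [12] proposed as optimized activation functions. Li stated that the error of the corresponding operators on an interval is bounded by the second order modulus of smoothness. Yu, Qian and Li [19] proved this for the triangle whose width matches the nodes, and disproved it in all the other cases in which Li's operators are defined. Their result seems to leave no use for the trapezoid. We show that the comparison is reversed in three or more variables.

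Let $\mathcal S$ be the class of finite sums $g(t)=\sum_k c_k(t-t_k)_+^n$, with an integer $n\ge1$, which are positive on a bounded open interval and vanish elsewhere. It contains the B-splines with simple knots and all continuous piecewise linear functions with this positivity property. No symmetry or monotonicity is required. We write $\ell(g)$ for the length of the smallest interval containing the support of a function or measure $g$.

Throughout, $s\ge2$. A *network* is a pair $(\Phi,\Lambda)$, where

$$\Phi(x)=g_1(x_1)\cdots g_s(x_s),\qquad g_i\in\mathcal S,$$

and $\Lambda\subset\mathbb R^s$ is a locally finite set such that $D(x):=\sum_{\lambda\in\Lambda}\Phi(x-\lambda)>0$ for all $x$. When every $g_i$ equals $\varphi_j$, we write $\Phi_j$ for $\Phi$. The operators of the network are

$$N_h(f,x):=\frac{\sum_{\lambda\in\Lambda}f(h\lambda)\,\Phi\left(\frac xh-\lambda\right)}{\sum_{\lambda\in\Lambda}\Phi\left(\frac xh-\lambda\right)},\qquad h>0.$$

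We say that the network is *of second order* if it satisfies Li's inequality

$$\|N_h(f)-f\|_\infty\le C\,\omega_2(f,h)\tag{1.1}$$

with some constant $C$, for all bounded continuous $f$ and all $h>0$. Here

$$\omega_2(f,h):=\sup\big\{|f(x+y)-2f(x)+f(x-y)|:\ x\in\mathbb R^s,\ \max_i|y_i|\le h\big\}.$$

By Theorem 3.1 below, this is equivalent to the reproduction of linear functions, that is, to

$$\sum_{\lambda\in\Lambda}(x-\lambda)\,\Phi(x-\lambda)=0,\qquad x\in\mathbb R^s.\tag{1.2}$$

The number of *active neurons* at $x$ is $A(x):=\sharp\{\lambda\in\Lambda:\Phi(x-\lambda)>0\}$. Its mean and its maximum are

$$\bar A:=\liminf_{R\to\infty}\frac1{(2R)^s}\int_{[-R,R]^s}A(x)\,dx,\qquad A^*:=\sup_xA(x).$$

Both are invariant under dilations of the network along the axes. Our question is how small they can be for a network of second order.

Two benchmarks are classical (see [6] for a comparison). Multilinear interpolation is the network $(\Phi_1,\mathbb Z^s)$, and it has $2^s$ active neurons. Interpolation on simplices, including the linear box splines of [7, 9], uses $s+1$ nodes, but its kernels are not products. No method reproducing linear functions can use fewer, since almost no point lies in the affine hull of $s$ nodes.

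On a lattice, polynomial reproduction is described by the Strang–Fix conditions [17], and on a univariate grid the kernels of minimal support are known from factorization theorems [2, 16]. Product kernels on sparse node sets appear in the CMAC networks of Albus [1] and in their spline versions [11]. The cube tilings of Vander Woude et al. [18], after convolution with a small cube, give trapezoidal partitions of unity with at most $s+1$ active terms. Theorem 3.2 shows that those cannot satisfy (1.1). To our knowledge, the minimum of $\bar A$ under (1.1) has not been studied, and no polynomial bound for $A^*$ was known.

We establish the following facts.

(1) Every network of second order satisfies

$$\bar A\ge\gamma_s:=\frac{s^s}{(s-1)^{s-1}}.$$

The bound is attained, and up to scaling only $\varphi_{s-1}$ attains it (Theorem 3.2). Since $\gamma_s<es$, the product form costs less than a factor $e$ on average, compared with interpolation on simplices.

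(2) For $s=3$ the optimal nodes are also unique up to translation and scaling. The optimal network is Li's trapezoid on the body-centered cubic lattice (Corollary 3.1).

(3) The node sets on which $\Phi_j$ is of second order are characterized by a tiling condition. The least value of $A^*$ among these networks lies between $s^2/2$ and $s^6/4$ (Theorem 3.3).

The networks are constructed in Section 2. The approximation rate and the optimality are proved in Section 3.

## 2 Some networks with few active neurons

Write $\nu:=\sum_{\lambda\in\Lambda}\delta_\lambda$, so that $D=\Phi*\nu$. Let $\chi_a$ be the indicator function of $[-a/2,a/2)$. For a function or measure $g$ on $\mathbb R$, we denote by $tg$ its product with the variable.

A *$j$-plate* is a box $\prod_i[y_i,y_i+c_i)$ in which one side $c_i$ equals $1$ and all the others equal $j$. Its position and the direction of its short side are arbitrary. The hypothesis of the next proposition is a form of the uniform projection principle used in the design of CMAC networks [13].

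**Proposition 2.1.** *Suppose that every $j$-plate contains exactly $m\ge1$ points of $\Lambda$. Then $(\Phi_j,\Lambda)$ is a network, it satisfies (1.2), and*

$$D\equiv mj,\qquad \bar A=\frac{m(j+1)^s}{j^{s-1}},\qquad A^*\ge1+s+\binom s2.$$

*Proof.* We have $\varphi_j=\chi_1*\chi_j$ and $\chi_j=\chi_1*S$, where $S$ is a sum of $j$ unit point masses. Hence

$$t\varphi_j=\chi_1*w,\qquad w:=(t\chi_1)*S+t\chi_j,\qquad\int w=0.$$

Put $F:=\chi_1\otimes\chi_j\otimes\cdots\otimes\chi_j$. By hypothesis $F*\nu=m$ a.e., and

$$\Phi_j=F*(\chi_j\otimes\chi_1\otimes\cdots\otimes\chi_1),\qquad x_1\Phi_j=F*(w\otimes\chi_1\otimes\cdots\otimes\chi_1).$$

Therefore $\Phi_j*\nu=mj$ and $(x_1\Phi_j)*\nu=0$. The other coordinates of (1.2) follow in the same way. The density of $\Lambda$ is $m/j^{s-1}$, and each neuron is active on an open cube of side $j+1$. This gives $\bar A$.

For the last assertion, assume $0\in\Lambda$ and fix $i\ne l$. Let $n(y,z)$ be the number of nodes with $\lambda_i\in[y,y+1)$, $\lambda_l\in[z,z+1)$ and all other coordinates in $[0,j)$. Then

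$$\sum_{k=0}^{j-1}n(y+k,z)=\sum_{k=0}^{j-1}n(y,z+k)=m$$

for all $y,z$. Thus $n$ has period $j$ in each variable, and $n(j,j)=n(j,0)=n(0,0)\ge1$. So for every set of at most two indices, some node in $[0,j+1)^s$ has exactly those coordinates in $[j,j+1)$. These nodes are distinct and lie in one open cube of side $j+1$. □

**Proposition 2.2.** *Let $\Lambda_j:=\{\lambda\in\mathbb Z^s:\lambda_1\equiv\cdots\equiv\lambda_s\pmod j\}$. The network $(\Phi_j,\Lambda_j)$ satisfies (1.2), and for $j=s-1$ it has $\bar A=\gamma_s$.*

*Proof.* The short side of a $j$-plate determines one coordinate of a node, and the congruences then determine the others. Apply Proposition 2.1 with $m=1$. □

The lattice $\Lambda_j$ is the diagonal arrangement of Albus [1]. It contains $\{0,j\}^s$, so $2^s$ or more neurons are still active at some points. To remove such points we use nonlinear congruences. For the rest of this section, let

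$$q:=\frac{s(s-1)}2,\qquad j:=sq,$$

and let $\Lambda^\circ$ be the set of all $\lambda\in\mathbb Z^s$ such that

$$\lambda_{i+1}-2\lambda_i+\lambda_{i-1}+\Big\lfloor\frac{\lambda_i}q\Big\rfloor\equiv0\pmod j\tag{2.1}$$

for $1<i<s$. This recurrence has the form of a discretized standard map (compare [14]). The idea of separating nodes by shifts that depend on the preceding coordinates comes from brick tilings such as those of [18]. Here the recurrence must also be solvable in both directions, because that is what gives (1.2).

Fix sets $W_1,\cdots,W_s$, each consisting of $j+1$ consecutive integers. For $1\le p<n\le s$, a *path on $[p,n]$* is a sequence $(\lambda_p,\cdots,\lambda_n)\in W_p\times\cdots\times W_n$ satisfying (2.1) for $p<i<n$.

**Lemma 2.1.** *If two paths $\lambda,\lambda'$ on $[p,n]$ are congruent modulo $j$ at the indices $p$, $p+1$ and $n$, then $\lambda_i=\lambda_i'$ for $p<i<n$.*

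*Proof.* Otherwise, let $l$ be the first index strictly between $p$ and $n$ at which they differ. By the hypothesis and (2.1), the paths are congruent at $l-1$ and $l$. We may therefore assume $\lambda_l'=\lambda_l+j$. Put

$$\kappa_i:=\lfloor\lambda_i'/q\rfloor-\lfloor\lambda_i/q\rfloor .$$

Then $\kappa_l=s$, and $\kappa_i\le s$ for all $i$ because $|\lambda_i-\lambda_i'|\le j$. Define integers $z_i$ by

$$z_{l-1}=z_l=0,\qquad z_{i+1}=2z_i-z_{i-1}+\kappa_i,\quad l\le i<n.$$

By (2.1), $z_i\equiv\lambda_i-\lambda_i'\pmod j$. We obtain a contradiction by showing that $0<z_n<j$.

For $1\le k\le n-l\le s-2$, we have

$$z_{l+k}=\sum_{i=0}^{k-1}(k-i)\kappa_{l+i}\le\frac{sk(k+1)}2<j.\tag{2.2}$$

For the lower bound, let $y_0=0$, $y_1=1$ and $y_{k+1}=(2-\frac1q)y_k-y_{k-1}$. Then

$$y_{k+1}-y_k=1-\frac{y_1+\cdots+y_k}q.$$

Since $1+\cdots+(s-1)=q$, induction shows that these differences lie in $[0,1]$ for $k\le s-1$. In particular, $1=y_1\le\cdots\le y_s$. With $\epsilon_i:=\kappa_i+z_i/q$, the recurrence for $z_i$ becomes $z_{i+1}=(2-\frac1q)z_i-z_{i-1}+\epsilon_i$. As $\epsilon_l=s$, its solution is

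$$z_{l+k}=sy_k+\sum_{i=1}^{k-1}\epsilon_{l+i}\,y_{k-i}.\tag{2.3}$$

Suppose that $0<z_i<j$ for some $i$. The number $\lambda_i-\lambda_i'$ is at most $j$ and is congruent to $z_i$, so it is at most $z_i$. Hence $\kappa_i>-z_i/q-1$, that is, $\epsilon_i>-1$. By induction on $k$, (2.2) and (2.3) now give

$$z_{l+k}\ge(s-k+1)y_k>0,\qquad1\le k\le n-l.$$

Thus $0<z_n<j$. □

**Proposition 2.3.** *For $j=s^2(s-1)/2$, the network $(\Phi_j,\Lambda^\circ)$ satisfies (1.2), and*

$$A^*\le\frac{s^3(s-1)(s^2+1)}4<\frac{s^6}4.$$

*Proof.* A $j$-plate fixes one coordinate $\lambda_i$ and confines each of the others to $j$ consecutive integers. A coordinate with an adjacent index can be chosen in $j$ ways. After this choice, (2.1) determines all the remaining coordinates, successively in both directions. So Proposition 2.1 applies with $m=j$.

The nodes active at a given point lie in a set $W_1\times\cdots\times W_s$ as above. Let $T_p$ be the number of paths on $[p,s]$. Then $T_{s-1}=(j+1)^2$, and we have to bound $T_1$. Note that one residue modulo $j$ occurs twice in $W_i$, and every other residue occurs once.

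Let $p\le s-2$. Fix $\lambda_p=\max W_p$ and the residue of $\lambda_{p+1}$, and let $c_n$ be the number of paths on $[p,n]$ with these data. Clearly $c_{p+1}\le2$. For $n\ge p+2$, such a path on $[p,n-1]$ has two extensions to $[p,n]$ if (2.1) prescribes the repeated residue of $W_n$, and one extension otherwise. By Lemma 2.1, at most one of these paths has two extensions. Hence $c_n\le c_{n-1}+1$, and $c_s\le s-p+1$.

Summing over the $j$ residues, we find at most $j(s-p+1)$ paths on $[p,s]$ with $\lambda_p=\max W_p$. On the other hand, each path on $[p+1,s]$ has exactly one extension with $\lambda_p\ne\max W_p$. Therefore $T_p\le T_{p+1}+j(s-p+1)$, and

$$T_1\le(j+1)^2+j\sum_{k=3}^sk\le j^2+\frac{js(s+1)}2=\frac{s^3(s-1)(s^2+1)}4.\qquad\square$$

## 3 Approximation rate and optimal activation functions

We begin with the approximation rate. The argument is standard, and the constant comes from the following theorem of Bondarenko, Prymak and Radchenko [3, Theorem 1.3], which improves one of Brudnyi and Kalton [4]. *For every continuous $f$ on a cube $Q\subset\mathbb R^s$, there is an affine function $p$ such that*

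$$\max_Q|f-p|\le73\max_{x,y\in Q}\Big|f(x)+f(y)-2f\Big(\frac{x+y}2\Big)\Big|.\tag{3.1}$$

**Theorem 3.1.** *For a network $(\Phi,\Lambda)$, the following are equivalent:*

(i) *it is of second order;*

(ii) *$\|N_h(f)-f\|_\infty=o(h)$ as $h\to0$, for every $f\in C_c^\infty(\mathbb R^s)$;*

(iii) *it satisfies (1.2).*

*In this case, with $L:=\max_i\ell(g_i)$, every continuous $f$ satisfies*

$$\|N_h(f)-f\|_\infty\le146\,\omega_2\Big(f,\frac{Lh}2\Big).\tag{3.2}$$

*Proof.* Clearly (i) implies (ii). Assume (ii), and take $f\in C_c^\infty$ with $f(x)=x_i$ near the origin. For fixed $y$ and all small $h$,

$$f(hy)-N_h(f,hy)=\frac h{D(y)}\sum_{\lambda\in\Lambda}(y_i-\lambda_i)\Phi(y-\lambda).$$

This proves (iii).

Assume (iii), so that $N_h$ reproduces affine functions. The points $h\lambda$ contributing to $N_h(f,x)$ lie in a cube $Q$ of side $Lh$, and so does their weighted mean $x$. With $p$ from (3.1),

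$$|N_h(f,x)-f(x)|\le|N_h(f-p,x)|+|f(x)-p(x)|\le146\,\omega_2(f,Lh/2).$$

Finally, (3.2) implies (i), since $\omega_2(f,kh)\le k^2\omega_2(f,h)$ for positive integers $k$. □

Thus, when the error is measured at the radius $Lh/2$ of a neuron's support, the constant depends neither on the dimension nor on the network.

The lower bound for $\bar A$ needs four lemmas. Their purpose is to split each length $\ell(g_i)$ into two parts from which boxes covering $\mathbb R^s$ can be formed. A measure on $\mathbb R$ is called *discrete* if its support is locally finite. For $g\in\mathcal S$, let $\mathcal M(g)$ be the set of nonzero positive discrete measures $\rho$ with $(tg)*\rho=0$. If $g$ has degree $n$, put $P:=g^{(n+1)}$. This is a finite combination of point masses, and $\ell(P)=\ell(g)$.

**Lemma 3.1.** *If $\rho\in\mathcal M(g)$, then $P*\rho=(tP)*\rho=0$, $\int tg=0$, and $g*\rho$ is a positive constant.*

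*Proof.* We have $(tg)^{(n+2)}=(tP)'+(n+1)P$, and hence

$$\big((tP)*\rho\big)'+(n+1)\,P*\rho=0.$$

The first term is a locally finite combination of derivatives of point masses, and the second is a discrete measure. So both vanish, and so does the discrete measure $(tP)*\rho$.

It follows that $p:=g*\rho$ is a polynomial, which is nonnegative and nonzero. With $\mu_k:=\int t^kg$, we get

$$0=g*\big((tg)*\rho\big)=(tg)*p=\mu_1p-\mu_2p'+\tfrac12\mu_3p''-\cdots.$$

Comparing leading coefficients gives first $\mu_1=0$ and then, since $\mu_2>0$, also $p'=0$. □

The next proof uses unique factorization of exponential sums, in the spirit of Ritt [15]. We write $\hat g(\xi)=\int g(t)e^{-\mathrm i\xi t}\,dt$.

**Lemma 3.2.** *If $\mathcal M(g)\ne\emptyset$, then $g=u*v$, where $u$ and $v$ are bounded functions of compact support such that*

(a) *$\ell(u)+\ell(v)=\ell(g)$;*

(b) *$u*\rho$ is constant a.e. for every $\rho\in\mathcal M(g)$;*

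(c) *every real zero of $\hat g$ is a zero of $\hat v$.*

*For $g=\varphi_j$, one can take $u=\chi_1$ and $v=\chi_j$.*

*Proof.* Let $\Gamma\subset\mathbb R$ be the group generated by the support of $P$. Let $\mathcal R$ be the convolution ring of finitely supported real measures on $\Gamma$. Since $\Gamma$ is free abelian of finite rank, $\mathcal R$ is a ring of Laurent polynomials. It therefore has unique factorization, and its units are the nonzero multiples of point masses. Write

$$P=c\,\delta_\beta*\prod_kp_k^{m_k},\qquad V:=\prod_kp_k,\qquad U:=P/V,$$

where the $p_k$ are irreducible and pairwise nonassociate, $m_k\ge1$, and products and quotients are taken in $\mathcal R$.

Multiplication by $t$ is a derivation of $\mathcal R$. Hence

$$tP=U*W,\qquad W:=\beta V+\sum_km_k\,(tp_k)*(V/p_k).$$

We claim that $p_k$ does not divide $tp_k$. Since $p_k$ has at least two atoms, $tp_k\ne0$. Its support is contained in that of $p_k$, so comparison of the extreme atoms shows that a quotient would be a multiple of $\delta_0$. Then $t$ would be constant on the support of $p_k$, which is impossible. Consequently, $V$ and $W$ are coprime.

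Let $\rho\in\mathcal M(g)$. We show that

$$U*\rho=0.\tag{3.3}$$

Let $\eta$ be the restriction of $U*\rho$ to a coset of $\Gamma$, translated so that it lies on $\Gamma$. It is discrete, and $V*\eta=W*\eta=0$ by Lemma 3.1. Let $\eta_+$ be its restriction to $[0,\infty)$. The discrete measure

$$X:=V*\eta_+=-V*(\eta-\eta_+)$$

has support bounded on both sides, so $X\in\mathcal R$. Likewise $Y:=W*\eta_+\in\mathcal R$. From $W*X=V*Y$ and coprimality, we get $X=V*Z$ with $Z\in\mathcal R$. Thus $V*(\eta_+-Z)=0$.

A discrete measure annihilated by $V$ whose support is bounded on one side must vanish, since its extreme atom could not cancel. Hence $\eta_+=Z$. Now the support of $\eta$ is bounded above, and the same observation gives $\eta=0$. This proves (3.3).

Let $\alpha$ and $\alpha'$ be the orders of vanishing of $\hat U$ and $\hat V$ at $0$. Since

$$\hat U\hat V=\hat P=(\mathrm i\xi)^{n+1}\hat g,\qquad\hat g(0)>0,$$

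we have $\alpha+\alpha'=n+1$. The functions $\hat V$ and $\hat P$ have the same zero set, so $\alpha'\ge1$. By (3.3), $U$ annihilates the positive constant $g*\rho$, so $\alpha\ge1$. Define $u$ and $v$ by

$$\hat u=\hat U/(\mathrm i\xi)^\alpha,\qquad\hat v=\hat V/(\mathrm i\xi)^{\alpha'}.$$

These are repeated primitives of $U$ and $V$. They are piecewise polynomials of compact support, with $\ell(u)=\ell(U)$, $\ell(v)=\ell(V)$ and $u*v=g$. Assertions (a) and (c) follow. By (3.3), $u*\rho$ agrees a.e. with a polynomial. Convolution with $v$ preserves the degree of this polynomial, because $\int v\ne0$, and turns it into the constant $g*\rho$. This proves (b).

For $g=\varphi_j$, the group $\Gamma$ is $\mathbb Z$ or $\frac12\mathbb Z$, and $P$ is a translate of $(\delta_0-\delta_1)*(\delta_0-\delta_j)$. The second factor is square-free and is divisible by the first. So, up to units, $U=\delta_0-\delta_1$ and $V=\delta_0-\delta_j$, which gives the last assertion. □

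The following fact is familiar from the Fourier analysis of tilings (compare [10]).

**Lemma 3.3.** *Let $g$ and $v$ be as in Lemma 3.2. If $f$ is bounded and continuous on $\mathbb R$ and $g*f=0$, then $v*f=0$.*

*Proof.* The distribution $\hat f$ is supported on the real zeros of the entire function $\hat g$, which are isolated. Multiply $\hat f$ by a smooth cutoff equal to $1$ near one zero $\xi$ and to $0$ near the others. The inverse transform is bounded, and it equals $e^{\mathrm i\xi t}$ times a polynomial. The polynomial must be constant, so $\hat f$ is a multiple of $\delta_\xi$ near $\xi$. By (c), $\hat v\hat f=0$. □

**Lemma 3.4.** *Let $(\Phi,\Lambda)$ be of second order. Then each $\mathcal M(g_i)$ is nonempty, and there is $d>0$ such that*

$$\lim_{R\to\infty}\frac1{(2R)^s}\int_{[-R,R]^s}G*\nu=d\int G\tag{3.4}$$

*for every bounded measurable $G$ of compact support. Moreover, let $g_i=u_i*v_i$ be the factorizations of Lemma 3.2, and put $F_i(x):=u_i(x_i)\prod_{l\ne i}v_l(x_l)$. Then*

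$$F_i*\nu=d\int F_i\ne0\quad\text{a.e.},\qquad i=1,\cdots,s.\tag{3.5}$$

*Proof.* Fix $x'=(x_2,\cdots,x_s)$ and put

$$\rho_{x'}:=\sum_{\lambda\in\Lambda}\Big(\prod_{l=2}^sg_l(x_l-\lambda_l)\Big)\delta_{\lambda_1}.$$

This measure is positive and discrete, and it is nonzero because $D>0$. By (1.2), it belongs to $\mathcal M(g_1)$. By Lemma 3.1, $D(\cdot,x')=g_1*\rho_{x'}$ is constant. The same holds in every coordinate, so $D$ is constant on $\mathbb R^s$.

As $\Phi$ is bounded away from zero on some cube, the number of nodes in a unit cube is uniformly bounded. Integrating $\Phi*\nu=D$ now gives

$$\sharp\big(\Lambda\cap[-R,R]^s\big)=d(2R)^s+O(R^{s-1}),\qquad d:=D\Big/\int\Phi,$$

and (3.4) follows.

It suffices to prove (3.5) for $i=1$. By (b), $u_1*\rho_{x'}$ is constant a.e., and convolution with $v_1$ shows that the constant is $D/\int v_1$. With $\tau:=\nu-d\,dx$, this says that

$$(u_1\otimes g_2\otimes\cdots\otimes g_s)*\tau=0\quad\text{a.e.}$$

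For $\theta\in C_c^\infty(\mathbb R^s)$, the function $\tau*\theta$ is bounded and continuous, and it satisfies the same equation everywhere. Convolve it with the factors in all variables except the second, and apply Lemma 3.3 on each line parallel to the second axis. This replaces $g_2$ by $v_2$ in the equation.

Repeating the step for $g_3,\cdots,g_s$, we obtain $F_1*\tau*\theta=0$. Since $\theta$ is arbitrary, $F_1*\tau=0$ a.e. Finally, $\int F_1\ne0$ because $\int u_l\int v_l=\int g_l>0$ for every $l$. □

**Theorem 3.2.** *Every network of second order satisfies*

$$\bar A\ge\gamma_s=\frac{s^s}{(s-1)^{s-1}}.\tag{3.6}$$

*Equality holds if and only if, after dilating the axes and multiplying the $g_i$ by positive constants, we have $g_1=\cdots=g_s=\varphi_{s-1}$ and every $(s-1)$-plate contains exactly one node. In particular, equality holds for $(\Phi_{s-1},\Lambda_{s-1})$.*

*Proof.* Put $a_i:=\ell(u_i)$ and $b_i:=\ell(v_i)$. Applying (3.4) to the indicator function of $\{\Phi>0\}$ and using (a), we get

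$$\bar A=d\prod_{i=1}^s(a_i+b_i).$$

The function $F_i$ is supported in a box $B_i$ of volume $|B_i|=a_i\prod_{l\ne i}b_l$. By (3.5), the translates of $B_i$ by $\Lambda$ cover almost all of $\mathbb R^s$. In other words, $M_i:=\mathbf 1_{B_i}*\nu\ge1$ a.e. Taking means gives $d|B_i|\ge1$.

By the inequality of arithmetic and geometric means,

$$a_ib_i^{s-1}\le\frac{(a_i+b_i)^s}{\gamma_s},$$

with equality only for $b_i=(s-1)a_i$. Therefore

$$1\le\prod_{i=1}^s\big(d|B_i|\big)=d^s\prod_{i=1}^sa_ib_i^{s-1}\le\Big(\frac{\bar A}{\gamma_s}\Big)^s,$$

which is (3.6).

Suppose that equality holds. Then $d|B_i|=1$ and $b_i=(s-1)a_i$ for all $i$. Let

$$E_i:=\Big\{y\in B_i:F_i(y)\ne d\int F_i\Big\}.$$

Where $M_i(x)=1$, the sum $F_i*\nu(x)$ has a single term, so (3.5) gives $\mathbf 1_{E_i}*\nu(x)=0$ for almost every such $x$. Where $M_i(x)\ge2$, we have $\mathbf 1_{E_i}*\nu(x)\le M_i(x)\le2(M_i(x)-1)$. Thus $\mathbf 1_{E_i}*\nu\le2(M_i-1)$ a.e., and (3.4) yields

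$$d|E_i|\le2(d|B_i|-1)=0.$$

So each $F_i$ is a.e. a nonzero multiple of $\mathbf 1_{B_i}$. Since $s\ge2$, every $u_i$ and every $v_i$ is a multiple of the indicator function of an interval. Hence $g_i=u_i*v_i$ is a positive multiple of a translate of $\varphi_{s-1}(t/a_i)$. The translation is zero, because $\int tg_i=0$ by Lemma 3.1.

Dilate the axes so that all $a_i=1$. Then (3.5) says that almost every $(s-1)$-plate contains exactly one node. The nodes in a plate do not change when it is moved by a sufficiently small vector with negative coordinates. Therefore every $(s-1)$-plate contains exactly one node.

The converse and the last assertion follow from Propositions 2.1 and 2.2 and Theorem 3.1. □

For $s=2$, the optimal networks consist of Li's triangle placed at the centers of any tiling by translates of the unit square. For $s=3$ the nodes are rigid. To see this we use Keller's theorem [8]: *if translates of $[0,1)^s$ partition $\mathbb R^s$, then any two distinct translation vectors differ by a nonzero integer in some coordinate.*

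**Corollary 3.1.** *For $s=3$, every network of second order has $\bar A\ge27/4$. Up to dilations of the axes, constant factors and translations of the node set, equality holds only for Li's trapezoid $\varphi_2$ on the body-centered cubic lattice $\Lambda_2$.*

*Proof.* In the case of equality, Theorem 3.2 allows us to assume that $\Phi=\Phi_2$, that $0\in\Lambda$, and that each $2$-plate contains one node. The cube $[0,2)^3$ splits into two plates in each of the three directions. So it contains exactly one node $p\ne0$, and $p\in[1,2)^3$.

Apply Keller's theorem, after rescaling, to the tiling by plates with short side in direction $i$. No coordinate of $p$ is a multiple of $2$, so $p_i$ is an integer. Hence $p=(1,1,1)$.

Translations of $\Lambda$ and reflections of the axes preserve optimality. It follows that $\lambda+(\pm1,\pm1,\pm1)\in\Lambda$ for every $\lambda\in\Lambda$ and every choice of signs, and so $\Lambda\supset\Lambda_2$. Both sets have one point in each plate, and therefore they coincide. □

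**Theorem 3.3.** *A network $(\Phi_j,\Lambda)$ is of second order if and only if all $j$-plates contain the same number of nodes. Let $K_s$ be the least value of $A^*$ over all such networks and all $j\ge1$. Then*

$$1+\frac{s(s+1)}2\le K_s<\frac{s^6}4.$$

*Proof.* For $\Phi=\Phi_j$, the functions $F_i$ of Lemma 3.4 can be taken to be indicator functions of $j$-plates. So if the network is of second order, (3.5) shows that almost every $j$-plate contains $dj^{s-1}$ nodes. As in the proof of Theorem 3.2, this extends to every $j$-plate. The converse follows from Proposition 2.1 and Theorem 3.1. The bounds for $K_s$ now follow from Propositions 2.1 and 2.3. □

**Remark 3.1.** By Theorem 3.3 and Proposition 2.1, no choice of nodes brings the triangle below $\bar A=2^s$ under (1.1), and $\bar A$ grows exponentially with $s$ for each fixed $j$. Our results are consistent with the failure of (1.1) for $\varphi_2$ found in [19]. There, when the ramp width equals the node spacing, the counterexample is taken next to an endpoint of the interval, whereas our networks are defined on the whole space. The proof of (3.2) is local, so on a bounded domain the estimate remains valid at points whose distance from the boundary, in the maximum norm, exceeds $Lh$.

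We have not determined the exact order of $K_s$. We also do not know whether (3.6) remains true for arbitrary nonnegative continuous activation functions of compact support, although the general lower bound $s+1$ shows that they could gain less than a factor $e$.
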